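# The Noise Floor of Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling with stochastic gradient steps on the squared hinge loss is known to reach error $O(1/n)+O(\eta)$ when each label is corrupted with probability at most $\eta$. The constant in front of $\eta$ grows with the inverse margin. We determine how far this noise floor can be lowered by changing only the sampling function. For small decreasing steps and arbitrary margins, the worst-case floor equals $1$ if scores above $1-2\eta$ are ever queried. Otherwise it equals $(1-m)/2$, where $m$ is the centroid of the sampling function. Rules that prefer uncertain points therefore cannot go below $1/4+\eta/2$. A rule that prefers scores close to $1-2\eta$ reaches the optimal error $\eta+\epsilon$, with polynomially many labels. The formula extends to other convex losses. For adversarial noise, we show that no score-based sampling scheme or decreasing loss, convex or not, improves on the standard bound by more than a factor of order $\sqrt{\log n}$.

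## 1 Introduction

Labels are expensive, and some of those we pay for are wrong. Active learning addresses the first difficulty by letting the learner choose which points to label. This choice also changes the objective being optimized, so it affects how much damage the wrong labels do.

Raj and Bach [1] analyze a simple streaming method. It queries the label of $x$ with probability $1/(1+\mu|\theta^\top x|)$ and then takes a gradient step on the squared hinge loss. Under label noise of level $\eta$ they obtain error $O(1/n)+O(\eta)$. If the margin is $1/B$, the second term in their proof has order $\eta B^2$, so the guarantee is empty once $\eta$ exceeds $1/B^2$. They close by asking about more aggressive sampling schemes and weaker noise assumptions.

We ask which sampling function makes the second term smallest. Our contributions are the following.

- **(i)** We compute the worst-case noise floor exactly, as a function of the sampling function and the convex loss (Theorems 1 and 3).
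- **(ii)** We give a sampling function for which the update of [1] has error $\eta+\epsilon+O(1/n)$. Its expected number of labels is bounded independently of $n$ (Theorem 2).
- **(iii)** We show that such a function cannot be an uncertainty rule. One distribution on three points forces error of order $\min\{1,\eta B\}$ for every non-increasing sampling function. The rule of [1] attains this order (Theorem 4).
- **(iv)** If the noise is bounded only on average, we prove a lower bound of order $\min\{1,\eta B/\sqrt{\log n}\}$. It allows adaptive sampling, non-convex losses and arbitrary step sizes (Theorem 5).

### 1.1 Related Work

Query probabilities inversely proportional to the score go back to Cesa-Bianchi et al. [2]. Mussmann and Liang [3] relate threshold sampling to descent on the zero-one loss. Liu and Li [4] identify the *equivalent loss* that a sampling rule descends, and we use their construction. Their risk bounds require it to be convex, and those of Haimovich et al. [5] require convexity or separability. Dasgupta and Hsu [6] show that sampling near the boundary can overlook a cluster. Theorem 3 gives the exact mass that can be overlooked.

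Long and Servedio [7] show that random label noise defeats convex potentials, and our three-point examples are modelled on theirs. For adversarial noise, convex losses cannot beat order $\eta B$ [8, 9]. These results do not cover general sampling functions, whose equivalent losses are not convex. Non-convex losses do help when the inputs are well behaved [10]. Without such assumptions, a gain of $\sqrt{\log B}$ is known in polynomial time, using non-linear predictors [8, 11].

The noise model of [1] is Massart noise with a margin. Error $\eta+\epsilon$ was first obtained efficiently in [12], and with a linear classifier in [13]. The best known sample size is $\tilde O(B^2/\epsilon^2)$ [14, 15]. All of these methods use a leaky loss tuned to $\eta$. Theorem 2 needs more samples. Its point is that the loss and the update need no change at all.

Our upper bound borrows three ideas. The bound on the total movement is Novikoff's Perceptron argument [16]. Points with large scores are withheld, as in the Massart booster of [17]. A potential that never increases and finally equals the error appears in BrownBoost [18].

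## 2 Background

### 2.1 Sampling Functions

A *sampling function* is a Lipschitz map $\sigma:[0,\infty)\to[0,1]$ that is positive exactly on an interval $[0,b)$. We call $b\in(0,\infty]$ its *reach*. An *uncertainty rule* is a non-increasing sampling function. The rule of [1] is an uncertainty rule of infinite reach. So are entropy and least confidence sampling for the logistic model.

### 2.2 Large-margin classification with noisy labels

The examples $(x_t,y_t)$ are i.i.d., with $\|x\|\le1$ and $y\in\{-1,1\}$. We write $\mathrm{err}(\theta)=\mathbb P(y\theta^\top x\le0)$. For $\eta\in(0,1/2)$, let $\mathcal M(\eta,B)$ be the set of distributions, in any dimension, for which some $\theta_\star$ with $\|\theta_\star\|\le B$ satisfies

$$\mathbb P(y\theta_\star^\top x<1\mid x)\le\eta\quad\text{almost surely.}\tag{1}$$

This is the pointwise noise condition of [1], with the margin normalized to one. Equivalently, $|\theta_\star^\top x|\ge1$, and $y$ differs from $f(x)=\mathrm{sign}(\theta_\star^\top x)$ with probability $\eta(x)\le\eta$.

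When $\eta(x)\equiv\eta$, every classifier has error at least $\eta$. The first part of [1, Theorem 3], whose bound tends to zero, therefore cannot hold as stated. We compare with its second part.

We allow any convex loss $\ell$ such that $w=-\ell'$ is non-negative and locally Lipschitz, with $w(0)>0$. Put

$$W(u)=w(u)+w(-u),\qquad \pi(u)=\frac{w(u)}{W(u)}.$$

The function $\pi$ is non-increasing and $\pi(0)=1/2$. It is the error probability that the loss associates with the score $u$. We assume that $\pi(a)=\eta$ has a unique solution $a$, which we call the *critical score*. For the squared hinge loss, $w(u)=(1-u)_+$ and $a=1-2\eta$.

## 3 Noise Floors for Classification

> **Algorithm 1.** Start from $\theta_1=0$. For $t=1,2,\dots$:
> 1. Draw a Bernoulli variable $z_t$ with mean $\sigma(|\theta_t^\top x_t|)$, and query $y_t$ if $z_t=1$.
> 2. Set $\theta_{t+1}=\theta_t+\gamma_tz_t\,w(y_t\theta_t^\top x_t)\,y_tx_t$.
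>
> After $n$ steps, output $\bar\theta_n=\sum_{t\le n}\gamma_t\theta_t\big/\sum_{t\le n}\gamma_t$.

For the squared hinge loss and a constant step, this is the algorithm of [1]. To isolate the error that remains after convergence, fix positive numbers $c_t$ with $\sum c_t=\infty$ and $\sum c_t^2=1$, and take $\gamma_t=\gamma c_t$. We define the *noise floor* by

$$\mathcal F(\sigma,\eta,B)=\sup_{\mathcal P\in\mathcal M(\eta,B)}\ \limsup_{\gamma\to0}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{err}(\bar\theta_n),\qquad \mathcal F(\sigma,\eta)=\sup_B\mathcal F(\sigma,\eta,B).$$

For $\sigma$ of finite reach, the key quantity is

$$\Phi(\sigma)=\frac{\int_0^b\sigma(u)w(u)\,du}{\int_0^b\sigma(u)W(u)\,du}.$$

For the squared hinge loss and $b\le1$, it equals $(1-m)/2$, where $m=\int_0^b u\sigma(u)\,du\big/\int_0^b\sigma(u)\,du$.

### 3.1 Sampling below the Critical Score

**Theorem 1.** *Suppose that $b\le a$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. For every $B$ and every distribution in $\mathcal M(\eta,B)$, the iterates of Algorithm 1 converge almost surely, and*

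$$\lim_{n\to\infty}\mathbb E\,\mathrm{err}(\bar\theta_n)\le\Phi(\sigma)+C\sum_t\gamma_t^2,$$

*where $C$ depends only on $\sigma$ and $\ell$.*

*Proof sketch.* The full proof is in Appendix A. Below the critical score, every input pulls on average towards its clean label. A Perceptron argument then shows that the band $|\theta^\top x|<b$ is empty in the limit. Meanwhile, the algorithm descends a bounded equivalent loss. After normalization, this loss equals $\Phi(\sigma)$ at the origin, and it equals the classification error once the band is empty. ∎

The quantity $\Phi(\sigma)$ is a weighted average of $\pi$, so it is smallest when $\sigma$ concentrates just below $a$. For the squared hinge loss, take $0<\epsilon\le(1-2\eta)/4$ and $b=1-2\eta-\epsilon$. Let $\sigma_\epsilon$ be the piecewise linear function through

$$(0,\epsilon^2),\qquad(b-2\epsilon,\epsilon^2),\qquad(b-\epsilon,1),\qquad(b,0),$$

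extended by zero.

**Theorem 2.** *Run Algorithm 1 with the squared hinge loss, the function $\sigma_\epsilon$ and the constant step $\gamma=\epsilon^4/(18B^2)$. For every distribution in $\mathcal M(\eta,B)$ and every $n$,*

$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{err}(\theta_t)\le\eta+2\epsilon+\frac{54B^4}{\epsilon^7n}.$$

*The expected number of labels queried on the entire infinite stream is at most $54B^4/\epsilon^5$.*

**Discussion.** For an iterate chosen at random, the coefficient of $\eta$ falls from order $B^2$ to $1$, which is optimal. The equivalent loss of $\sigma_\epsilon$ is close to the loss of a classifier that may abstain at price $\eta$. The algorithm starts by abstaining everywhere and ends by abstaining nowhere, with almost no increase in cost. We have not optimized the powers of $B$ and $\epsilon$.

### 3.2 Matching Lower Bounds

Neither the condition nor the value in Theorem 1 can be improved.

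**Theorem 3.** *For every sampling function,*

$$\mathcal F(\sigma,\eta)=\begin{cases}\Phi(\sigma)&\text{if }b\le a,\\ 1&\text{if }b>a.\end{cases}$$

*Both lower bounds hold in the plane, and the first uses noiseless data.*

*Proof sketch.* The full proof is in Appendix B. When $b\le a$, we spread the input norms uniformly on a logarithmic scale. The pulls of correctly and incorrectly classified points then nearly cancel at every scale. The iterates push all points out of the band while the equivalent loss barely decreases.

When $b>a$, a noisy point with score above $a$ is still queried, and it pulls against its clean label. Two such points hold the iterates in a bounded region, where they misclassify a third point carrying almost all the mass. ∎

**Discussion.** A long tail lets a rule notice its confident mistakes, which is why the rule of [1] converges on separable data. Under any positive noise level, the same tail causes complete failure once the margin is small enough.

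### 3.3 Extension to a Fixed Margin

The margins used in Theorem 3 depend on $\sigma$. For uncertainty rules, a single distribution suffices.

**Theorem 4.** *Consider the squared hinge loss.*

1. *For $B\ge100$, one distribution in $\mathcal M(\eta,B)$, with three inputs in the plane, shows that every uncertainty rule satisfies*
$$\mathcal F(\sigma,\eta,B)\ge10^{-3}\min\{1,\eta B/30\}.$$
2. *For $\sigma(u)=1/(1+\mu u)$ and steps $\gamma_t\le1$, both $\mathbb E\,\mathrm{err}(\bar\theta_n)$ and the $\gamma_t$-weighted mean of $\mathbb E\,\mathrm{err}(\theta_t)$ over $t\le n$ are at most*
$$4\max\{\mu,1/\mu\}\Big(\frac{B^2}{\sum_{t\le n}\gamma_t}+\eta(1+B)\Big).$$
*This part requires only $\|\theta_\star\|\le B$ and*
$$\mathbb P(y\theta_\star^\top x<1)\le\eta.\tag{2}$$

*Proof sketch.* The full proof is in Appendix C. To correct one misclassified point, the algorithm must raise the score of a noisy point above $1$. At that moment the noisy point is the more uncertain of the two. It is therefore queried with at least the same probability, and its flipped labels undo the progress. The second part is a standard distance computation, as in [1, 2]. ∎

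**Discussion.** For constant $\mu$, the rule of [1] is optimal among uncertainty rules up to a constant factor. Making it more aggressive cannot lower the order of its floor.

### 3.4 Towards Adversarial Noise

Under the weaker condition (2), even non-monotone sampling stops helping. A *score-based method* starts from $\theta_1=0$ and sets

$$\theta_{t+1}=\alpha_t(\theta_t+\beta_ty_tx_t),\qquad\alpha_t>0,\quad\beta_t\ge0.$$

The coefficient $\beta_t$ may depend on the whole past, on independent randomness and on the distribution itself. It depends on the current example only through $(\theta_t^\top x_t,y_t)$. The factor $\alpha_t$ may depend on everything observed so far, including $x_t$. This class includes all non-increasing losses, shrinking query bands, adaptive steps, weight decay and projection onto a centered ball.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $\log n\le cB$, there is a distribution satisfying (2), with $\|\theta_\star\|\le B$, on which every score-based method has, with probability at least $1-1/n$,*

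$$\min_{t\le n}\mathrm{err}(\theta_t)\ge c\min\Big\{1,\frac{\eta B}{\sqrt{\log n}}\Big\}.$$

*Proof sketch.* The full proof is in Appendix D. We add a random high-dimensional component to the inputs. While the iterate is weakly aligned with the target, this component makes the outliers outweigh the clean points at every value of the score. Small steps then lose alignment on average. Large steps mostly add the random component. An exponential supermartingale covers both cases. ∎

**Discussion.** By Theorem 4, the rule of [1] is within a factor $O(\sqrt{\log n})$ of the best noise term in this class. The lower bound concerns individual iterates and single-example steps. It does not cover averaged outputs or mini-batches.

## 4 Examples

Theorem 3 lets us optimize the floor in closed form.

**Corollary 1.** *The infimum of $\mathcal F(\sigma,\eta)$ over all sampling functions is $\eta$. Over uncertainty rules, it is*

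$$\frac{\ell(0)-\ell(a)}{\ell(-a)-\ell(a)}.$$

*Proof.* We may assume $b\le a$. Then the floor is the average of the non-increasing function $\pi$ with weight $\sigma W$. It is at least $\pi(a)=\eta$, and concentrating $\sigma$ near $a$ approaches this value. A non-increasing $\sigma$ is a positive mixture of indicators of intervals $[0,s]$ with $s\le a$. The weighted average of $\pi$ on $[0,s]$ is smallest at $s=a$, where it equals the stated ratio. Lipschitz approximations of this indicator approach the ratio. ∎

| Loss | Critical score $a$ | Best floor of an uncertainty rule | At $\eta=1\%$ |
|---|---|---|---|
| Squared hinge | $1-2\eta$ | $\frac14+\frac\eta2$ | $25.5\%$ |
| Logistic | $\log\frac{1-\eta}{\eta}$ | $\frac{\log(2-2\eta)}{\log((1-\eta)/\eta)}$ | $14.9\%$ |
| Exponential | $\frac12\log\frac{1-\eta}{\eta}$ | $\frac{\sqrt\eta}{\sqrt\eta+\sqrt{1-\eta}}$ | $9.1\%$ |

In each row, querying every label has floor $100\%$, as does every rule of infinite reach. Sampling near the critical score brings the floor arbitrarily close to $1\%$.

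## 5 Conclusion

The choice of sampling function alone moves the worst-case error of a convex gradient method anywhere from the optimal value $\eta$ to $1$. The best rules query points on which the model is almost as confident as the noise level permits, and no preference for uncertain points can match them. Our positive results use the initialization $\theta_1=0$ and a known upper bound on the noise. We leave open whether Theorem 2 can reach the sample size of [14, 15], and whether the factor $\sqrt{\log n}$ in Theorem 5 is necessary.

# Appendix

Throughout Appendices A–C, we write

$$g(u)=\sigma(|u|)w(u),\qquad k(u)=\sigma(|u|)\big(w(u)-\eta W(u)\big),\qquad G(\theta)=\mathbb E[g(y\theta^\top x)yx].$$

The conditional mean of $\theta_{t+1}-\theta_t$ is $\gamma_tG(\theta_t)$. On $(-b,b)$, the continuous function $k$ has the sign of $a-u$.

## A Sampling below the Critical Score

Assume $b\le a$. Then $g$ is supported on $[-b,b]$ and is Lipschitz, with some constant $K$. Put $M=w(-b)$ and $Z=\int g$. The normalized equivalent loss is

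$$\psi(u)=\frac1Z\int_u^\infty g(s)\,ds,\qquad\Psi(\theta)=\mathbb E\,\psi(y\theta^\top x).$$

Thus $\psi=1$ on $(-\infty,-b]$, $\psi=0$ on $[b,\infty)$, and $\psi(0)=\Phi(\sigma)$. With $v=f(x)\theta^\top x$, define

$$h(\theta,x)=\sigma(|v|)\big(w(v)-\eta(x)W(v)\big),\qquad H(\theta)=\mathbb E_x\,h(\theta,x).$$

Finally, let $S_n=\sum_{t\le n}\gamma_t\mathbb EH(\theta_t)$ and $V_n=\sum_{t\le n}\mathbb E\|\theta_{t+1}-\theta_t\|^2$.

**Lemma 1.** *For any deterministic positive steps:*

1. *$H(\theta)\ge\mathbb E_x\,k(|\theta^\top x|)\ge0$ and $\|G(\theta)\|\le H(\theta)$.*
2. *$S_n^2\le B^2(2bS_n+V_n)$.*
3. *$\mathbb E\Psi(\theta_t)\le\Phi(\sigma)+KV_n/(2Z)$ for $t\le n+1$.*

*Proof.* Averaging over the label gives $G(\theta)=\mathbb E_x[h(\theta,x)f(x)x]$. Since $w(v)\ge w(|v|)$ and $\eta(x)\le\eta$, we have $h\ge k(|v|)$. This is non-negative because $b\le a$. The first claim follows.

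Next, $f(x)\theta_\star^\top x\ge1$, and $h$ vanishes when $|v|\ge b$. Hence $\theta_\star^\top G(\theta)\ge H(\theta)$ and $\theta^\top G(\theta)\le bH(\theta)$. Summing over the steps from $\theta_1=0$ gives

$$\mathbb E\,\theta_\star^\top\theta_{n+1}\ge S_n,\qquad\mathbb E\|\theta_{n+1}\|^2\le2bS_n+V_n.$$

The Cauchy–Schwarz inequality gives the second claim.

Finally, $\nabla\Psi=-G/Z$ is $(K/Z)$-Lipschitz. Therefore

$$\mathbb E\Psi(\theta_{t+1})\le\mathbb E\Psi(\theta_t)-\frac{\gamma_t}{Z}\mathbb E\|G(\theta_t)\|^2+\frac K{2Z}\mathbb E\|\theta_{t+1}-\theta_t\|^2.$$

Summing proves the third claim. ∎

**Proof of Theorem 1.** We have $V_n\le M^2\sum_t\gamma_t^2$. By Lemma 1, $S_n$ is bounded, so $\sum_t\gamma_tH(\theta_t)<\infty$ almost surely. The series $\sum_t\gamma_tG(\theta_t)$ therefore converges absolutely. The remaining part of $\theta_t$ is a martingale bounded in $L^2$. Hence $\theta_t$ converges almost surely to some $\theta_\infty$, and so does $\bar\theta_n$.

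Since $\sum\gamma_t=\infty$, we have $\liminf_tH(\theta_t)=0$. Lemma 1 and continuity give $\mathbb E_x\,k(|\theta_\infty^\top x|)=0$. As $k>0$ on $[0,b)$, it follows that $|\theta_\infty^\top x|\ge b$ for almost every $x$. Consequently,

$$\mathrm{err}(\bar\theta_n)\to\mathrm{err}(\theta_\infty)=\Psi(\theta_\infty)\quad\text{almost surely.}$$

Bounded convergence and the third claim of Lemma 1 finish the proof, with $C=KM^2/(2Z)$. ∎

**Proof of Theorem 2.** The function $\sigma_\epsilon$ dominates the triangle of height $1$ on $[b-2\epsilon,b]$. This triangle has area $\epsilon$ and centroid $b-\epsilon$. The total area of $\sigma_\epsilon$ is at most $\epsilon+\epsilon^2$. Its centroid is therefore at least $(b-\epsilon)/(1+\epsilon)\ge b-2\epsilon$. We obtain

$$\Phi(\sigma_\epsilon)\le\eta+\tfrac32\epsilon,\qquad Z\ge2\epsilon,\qquad K\le3/\epsilon,\qquad M\le2.$$

Let $N_n$ be the expected number of queries in $n$ steps. For $u\in[0,b]$, we have $k(u)=\sigma_\epsilon(u)(1-2\eta-u)\ge\epsilon\sigma_\epsilon(u)$. Hence

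$$N_n\le\frac{S_n}{\gamma\epsilon},\qquad V_n\le4\gamma^2N_n\le\frac{4\gamma}{\epsilon}S_n\le S_n,$$

where the last step uses $B\ge1$. Lemma 1 now gives $S_n\le3B^2$. Thus $N_n\le54B^4/\epsilon^5$ for every $n$, and

$$\mathbb E\Psi(\theta_t)\le\eta+\tfrac32\epsilon+\frac{9\gamma B^2}{\epsilon^3}=\eta+2\epsilon.$$

It remains to check that

$$\mathbf 1\{u\le0\}\le\psi(u)+\sigma_\epsilon(|u|)/\epsilon^2.$$

This is immediate if $u>0$, if $u\le-b$, or if $|u|\le b-\epsilon$. In the remaining case, $\sigma_\epsilon$ decreases on $[|u|,b]$, so

$$1-\psi(u)=\frac1Z\int_{|u|}^b\sigma_\epsilon(s)(1+s)\,ds\le\sigma_\epsilon(|u|).$$

Averaging over the examples and over $t$, the mean error is at most $\eta+2\epsilon+N_n/(\epsilon^2n)$. ∎

## B Matching Lower Bounds

In the planar examples, we write $\theta=(p,q)$ and $G=(G_1,G_2)$. All clean labels are $+1$. Multiplying $(x,y)$ by an independent fair sign balances the classes without changing the iterates or the error.

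Let $\Omega=\{\theta:X_i(\theta)\le d_i\text{ for all }i\}$ be a bounded polygon, with finitely many linear forms $X_i$ and all $d_i>0$. We call $\Omega$ a *trap* if, for some $h_0>0$ and every $i$,

$$\theta\in\Omega\ \text{ and }\ X_i(\theta)\ge d_i-h_0\quad\Longrightarrow\quad X_i(G(\theta))\le0.$$

**Lemma 2.** *Let $\Omega$ be a trap and let $q_0>0$. Suppose that $G_2$ is bounded below by a positive constant on $\Omega\cap\{q\le2q_0\}$. Let $E$ be a set of noiseless inputs whose scores are negative throughout $\Omega\cap\{q\ge q_0\}$. Then*

$$\liminf_{\gamma\to0}\ \liminf_{n\to\infty}\ \mathbb E\,\mathrm{err}(\bar\theta_n)\ge\mathbb P(x\in E).$$

*Proof.* We may assume $h_0<\min_id_i$. Let $\tau$ be the first time the iterate leaves $\Omega$, and write $\theta_{t+1}-\theta_t=\gamma_tG(\theta_t)+\xi_t$. For $t<\tau$, the step has norm at most $M'\gamma_t$, where $M'$ depends only on $\Omega$ and $\ell$. The stopped martingale $\sum_{j<t\wedge\tau}\xi_j$ thus has second moment at most $M'^2\gamma^2$.

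Fix a small $\varepsilon>0$. By Doob's inequality, the following event has probability tending to one as $\gamma\to0$: every step taken before $\tau$, and every sum $\sum_{j=s}^{t-1}\xi_j$ with $s\le t\le\tau$, has norm at most $\varepsilon$. We work on this event.

Suppose that $\tau<\infty$ and $X_i(\theta_\tau)>d_i$. Let $s<\tau$ be the last time with $X_i(\theta_s)<d_i-h_0$. The drift of $X_i$ is non-positive at all times strictly between $s$ and $\tau$. Hence $X_i(\theta_\tau)\le d_i-h_0+2\varepsilon\|X_i\|$, which is a contradiction for small $\varepsilon$. So $\tau=\infty$.

Since $\sum\gamma_t=\infty$, the coordinate $q_t$ exceeds $2q_0$ at some time. After that, the same last-time argument gives $q_t\ge2q_0-2\varepsilon\ge q_0$. Every limit point of $\bar\theta_n$ thus lies in the compact convex set $\Omega\cap\{q\ge q_0\}$. Each input in $E$ is eventually misclassified by $\bar\theta_n$, and Fatou's lemma concludes. ∎

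**Proof of Theorem 3.** Theorem 1 gives the upper bound when $b\le a$, and the other upper bound is trivial.

*Lower bound for $b\le a$.* Here $0<g\le M$ on $(-b,b)$. Put $I_+=\int_0^bg$ and $I_-=\int_{-b}^0g$, so that $\Phi(\sigma)=I_+/(I_++I_-)$. Fix $0<\lambda<I_+/I_-$, and choose $\epsilon\in(0,1/2]$ such that

$$\lambda M\epsilon<\tfrac14\min_{[0,b/2]}g,\qquad 4Mb\epsilon<I_+-\lambda I_-.\tag{3}$$

For $0<r<\epsilon^2$, let $s$ have density proportional to

$$\frac{\mathbf 1\{\epsilon r\le s\le\epsilon\}}{s}+\lambda\,\frac{\mathbf 1\{r\le-s\le\epsilon^2\}}{|s|}.$$

Take $x=(\delta,s)$ and $y=1$, with $\delta>0$ to be chosen. This distribution is separated by $\theta_\star=(1/\delta,0)$.

At $\delta=0$, the drift $G_2$ is a positive constant times

$$J(q)=\int_{\epsilon r}^{\epsilon}g(sq)\,ds-\lambda\int_r^{\epsilon^2}g(-sq)\,ds.$$

We claim that $J>0$ on $[0,Q]$, where $Q=4b/r$.

- If $q\le b/\epsilon$, restrict the first integral to $[\epsilon/4,\epsilon/2]$. This gives $J(q)\ge\frac\epsilon4\min_{[0,b/2]}g-\lambda M\epsilon^2$.
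- If $b/\epsilon\le q\le Q$, substitute $u=sq$. Since $\epsilon q\ge b$ and $\epsilon rq\le4b\epsilon$, this gives $qJ(q)\ge I_+-4Mb\epsilon-\lambda I_-$.

Both bounds are positive by (3). By continuity, $J>0$ on $[-q_1,Q]$ for some $q_1\in(0,1)$. Define

$$\Omega=\{-q_1\le q\le Q/\epsilon,\ \ -1\le p\le q+1\}.$$

There is $c_1>0$ such that $G_2\ge c_1$ on $\Omega\cap\{q\le Q\}$ for all small $\delta$. Decrease $\delta$ further so that $\delta\le\epsilon r$, $\delta M\le c_1$, and $|\delta p|\le b$ on $\Omega$. We check the four sides.

- Near $q=-q_1$, we have $G_2>0$.
- Near $p=-1$, we use $0\le G_1\le\delta M$, which holds everywhere.
- When $q\ge Q/(2\epsilon)$, all scores have absolute value at least $b$, so $G=0$.
- For the side $p-q=1$, we show that $G_1\le G_2$ throughout $\Omega$. If $q\le Q$, then $G_1\le\delta M\le G_2$. If $q\ge Q$, only inputs with $s>0$ can be queried, and these satisfy $s\ge\delta$.

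So $\Omega$ is a trap. When $q\ge Q/2$, every input with $s<0$ has score at most $-b$. Lemma 2 with $q_0=Q/2$ gives

$$\mathcal F(\sigma,\eta)\ge\mathbb P(s<0)=\frac{\lambda\log(\epsilon^2/r)}{\log(1/r)+\lambda\log(\epsilon^2/r)}.$$

Let $r\to0$, and then let $\lambda\to I_+/I_-$. The right side tends to $\Phi(\sigma)$.

*Lower bound for $b>a$.* Fix $u_1\in(a,b)$ and $\epsilon\in(0,1/2)$. Give mass $\epsilon$ and flip probability $\eta$ to each of $(1,0)$ and $(0,1)$. Put the remaining mass on the noiseless input $(\kappa^2,-\kappa)$, where $\kappa>0$ is small. Condition (1) holds with $\theta_\star=((1+\kappa)/\kappa^2,1)$.

On $\Omega=[-a/2,u_1]^2$, we have uniformly

$$G(p,q)=\epsilon\,(k(p),k(q))+O(\kappa).$$

The function $k$ is positive on $[-a/2,a/2]$ and negative near $u_1$. For small $\kappa$, the square $\Omega$ is therefore a trap, and Lemma 2 applies with $q_0=a/4$. On $\Omega\cap\{q\ge a/4\}$, the third input has score at most $\kappa^2u_1-\kappa a/4$, which is negative for small $\kappa$. Hence $\mathcal F(\sigma,\eta)\ge1-2\epsilon$, and we let $\epsilon\to0$. ∎

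## C Uncertainty Rules at a Fixed Margin

**Proof of Theorem 4, part 1.** Let $\delta=10/B\le0.1$, and use the following distribution.

| Input | Mass | Flip probability | Score |
|---|---|---|---|
| $A=(0,1/8)$ | $m_A=1-m_C-m_D$ | $0$ | $u_A=q/8$ |
| $C=(\delta,-1/2)$ | $m_C=10^{-3}\min\{1,\eta B/30\}$ | $0$ | $u_C=\delta p-q/2$ |
| $D=(1,0)$ | $m_D=10^{-3}$ | $\eta$ | $u_D=p$ |

It belongs to $\mathcal M(\eta,B)$, with $\theta_\star=(B/2,8)$. Write $\sigma_A,\sigma_C,\sigma_D$ for the three query probabilities, and put $e(p)=(1-\eta)(1-p)_+-\eta(1+p)_+$. Then

$$G_1=m_D\sigma_De(p)+\delta m_C\sigma_C(1-u_C)_+,$$

$$G_2=\tfrac18m_A\sigma_A(1-q/8)_+-\tfrac12m_C\sigma_C(1-u_C)_+.$$

Choose $\epsilon\in(0,0.1]$ such that $\sigma\ge\sigma(0)/2$ on $[0,\epsilon]$, and define

$$\Omega=\{-\epsilon\le p\le5/4,\ \ -\epsilon\le q\le9,\ \ p-q/4\le\epsilon\}.$$

On $\Omega$, we have $(1-u_C)_+\le6$ and $e(p)\le1.1$. If also $q\ge\epsilon$, then $p\le5q/4$, and so

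$$u_C\le-3q/8.\tag{4}$$

In that case, monotonicity gives $\sigma_C\le\sigma_A$. If $|q|\le\epsilon$, then $\sigma_A\ge\sigma(0)/2$. Thus $\sigma_C\le2\sigma_A$ throughout $\Omega$. The same two cases give $\sigma_D\le2\sigma_A$ whenever $p\ge q/4$. For $q\le6$, we obtain

$$G_2\ge\Big(\frac{0.9}{32}-6m_C\Big)\sigma_A\ge0.02\,\sigma_A.\tag{5}$$

We check the five sides, with $h_0=\epsilon$.

- If $q\le0$, then $G_2\ge0$ by (5).
- If $q\ge8$, then $G_2\le0$.
- If $p\le0$, then $e(p)>0$, so $G_1\ge0$.
- If $p\ge q/4$, then $q\le5$. By (5), $G_1\le2\sigma_A(1.1m_D+0.6m_C)\le0.0034\,\sigma_A\le G_2/4$.
- If $p\ge1$, then $q\ge4(p-\epsilon)\ge3.6p$. By (4), $|u_C|\ge p$, so $\sigma_C\le\sigma_D$. Since $e(p)\le-2\eta$, we get $G_1\le\sigma_D(-2\eta m_D+6\delta m_C)\le0$.

So $\Omega$ is a trap. By (5), $G_2\ge\sigma(0)/100$ when $q\le2\epsilon$. Lemma 2 with $q_0=\epsilon$, together with (4), gives the lower bound $m_C$. ∎

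**Proof of Theorem 4, part 2.** Put $u=y_t\theta_t^\top x_t$, $v=y_t\theta_\star^\top x_t$ and $\Delta_t=\mathbb E\|\theta_t-2\theta_\star\|^2$. Expanding the square and using $\gamma_t\le1$,

$$\Delta_{t+1}-\Delta_t\le\gamma_t\mathbb E\big[g(u)\big(2u-4v+(1-u)\big)\big]=\gamma_t\mathbb E\big[g(u)\big(4(1-v)-(3-u)\big)\big].$$

We have $g\le\max\{1,1/\mu\}$. Since $3-u\ge1+|u|$ for $u\le1$, we also have $g(u)(3-u)\ge\min\{1,1/\mu\}(1-u)_+$. Condition (2) gives $\mathbb E(1-v)_+\le\eta(1+B)$.

Summing over $t$, with $\Delta_1\le4B^2$, yields the stated bound for the weighted mean hinge risk. The hinge risk is convex and dominates the error, which proves both assertions. ∎

## D Adversarial Noise

**Proof of Theorem 5.** We use absolute constants $K_0$, $C_0$ and $c$, chosen in that order. The first two are large and the last is small.

*Parameters.* Set

$$\delta=\frac6B,\qquad d=\Big\lceil\frac{\sqrt{C_0\log n}}{\delta}\Big\rceil,\qquad\phi=\delta\sqrt d,\qquad\rho=\frac1{\delta d},\qquad\Lambda=d\phi^2,\qquad\zeta=K_0\phi^2.$$

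For small $c$, the hypothesis gives $C_0\log n\le\Lambda\le4C_0\log n$ and $\delta\Lambda\le1$. Hence $\phi^2=\delta\sqrt\Lambda\le\Lambda^{-1/2}$ and $d\ge\Lambda$. For large $C_0$, we then have

$$d\ge256,\qquad\phi^2\le1/64,\qquad\zeta\le1/2,\qquad\delta\le\rho\le1.$$

*The distribution.* Let $m_0=\min\{1/2,\eta/\zeta\}$. The label $y$ is a fair sign, independent of $yx\in\mathbb R\times\mathbb R\times\mathbb R^d$. With $\xi$ uniform on the unit sphere of $\mathbb R^d$, take

$$yx=\begin{cases}(1,0,0)&\text{with probability }1-m_0,\\ \frac13(0,\delta,\xi)&\text{with probability }m_0(1-\zeta)\quad\text{(inliers)},\\ \frac13(0,-\rho,2\xi)&\text{with probability }m_0\zeta\quad\text{(outliers)}.\end{cases}$$

Condition (2) holds with $\theta_\star=(1,B/2,0)$.

Write the last two blocks of an iterate as $(p,q)\in\mathbb R\times\mathbb R^d$, and put $\omega=p/\|q\|$. We set $\omega=0$ until these blocks are first updated. Afterwards, $q\ne0$ almost surely. Neither rescaling nor an update on the first type of example changes $\omega$.

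A coordinate of $\xi$ has density $f_d(s)\propto(1-s^2)^{(d-3)/2}$. We use the standard bounds $f_d\le\sqrt d$ and $\mathbb P(|\xi_1|>s)\le2e^{-ds^2/2}$. If $\omega\le\phi$, an inlier is misclassified with probability at least $1/2-\phi\delta\sqrt d\ge1/4$. The error is then at least $m_0/8$. Since $\zeta=O(\sqrt{\log n}/B)$, this is the claimed bound. It remains to show that $\omega_t\le\phi$ for all $t\le n$, with probability at least $1-1/n$.

*One step.* Suppose that $q\ne0$. Let $s$ be the component along $q/\|q\|$ of $\xi$ for an inlier, and of $2\xi$ for an outlier. Call the example *exceptional* if

$$|s|>s_0:=\min\{1/8,\ \rho/(2\phi)\}.$$

Since $ds_0^2=\min\{d/64,1/(4\phi^4)\}\ge\Lambda/64$, this has conditional probability at most $2e^{-\Lambda/512}$.

Consider a non-exceptional example and $0<\omega\le\phi$. Write $\beta=\beta_t/(3\|q\|)$, and let $\omega'$ be the new value of $\omega$.

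For an outlier,

$$\omega'=\frac{\omega-\beta\rho}{\sqrt{1+2\beta s+4\beta^2}}.$$

Put $r=\beta\rho/(2\omega)$. If $r\ge1/2$, then $\omega'\le0$. Otherwise, the denominator is at least $1-\beta|s|\ge1-r$, and $(1-2r)/(1-r)\le1-r$. In both cases,

$$\omega'\le(\omega-\beta\rho/2)_+.\tag{6}$$

For an inlier, $\omega'=(\omega+\beta\delta)/R$, where $R^2=(1-s^2)+(\beta+s)^2$. Put $\lambda=\sqrt d\,|s|$, so that $\omega|s|\le\delta\lambda$. Since $R\ge1/2$ and $1-R\le\beta|s|$,

$$\omega'-\omega\le2\beta\delta(1+\lambda).\tag{7}$$

Applying Cauchy–Schwarz to $\omega+\beta\delta=(\omega-s\delta)+(\beta+s)\delta$ gives a second bound, which does not involve the step size:

$$\omega'^2\le\frac{(\omega-s\delta)^2}{1-s^2}+\delta^2=\omega^2+\frac{(\omega s-\delta)^2}{1-s^2}.\tag{8}$$

If $\omega\le\phi/2$, a non-exceptional step gives $\omega'\le3\phi/4$. For positive $\omega$, this follows from (6), (8), $|s|\le1/8$ and $\delta\le\phi/16$. It extends to $\omega\le0$ because the formulas for $\omega'$ are increasing in $\omega$. It also holds at the first update, where $\omega'\le\delta$.

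*The barrier.* Now suppose that $\phi/2\le\omega\le\phi$. Put $\kappa=d\phi$ and $\hat\beta=\min\{1,\beta\sqrt d\}$.

For an outlier, (6) and the identities $\kappa\rho=\sqrt d$ and $\kappa\phi=\Lambda\ge1$ give

$$e^{\kappa(\omega'-\omega)}-1\le e^{-\hat\beta/2}-1\le-\hat\beta/3.\tag{9}$$

For an inlier, (8) gives $\omega'-\omega\le(\omega'^2-\omega^2)/(2\omega)\le2\delta^2(1+\lambda)^2/\phi$. Together with (7), this yields $\kappa(\omega'-\omega)\le2\phi^2\hat\beta(1+\lambda)^2$. Since $e^u-1\le ue^u$ and $2\phi^2(1+\lambda)^2\le(1+\lambda^2)/16$, there is an absolute constant $C_1$ such that

$$e^{\kappa(\omega'-\omega)}-1\le C_1\phi^2\hat\beta\,e^{\lambda^2/8}.\tag{10}$$

An inlier with component $s$ has the same signed score as an outlier with component $s'=s+\omega(\delta+\rho)$. Since $|s'-s|\le2\phi\rho=2/\sqrt d$, we have $s'^2/4\le s^2/2+2/d\le1/5$ whenever $|s|\le s_0$. Therefore

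$$\log(1-s'^2/4)-\log(1-s^2)\ge\frac38s^2-\frac5{2d}.$$

The two densities at this score thus satisfy

$$\frac{\frac12f_d(s'/2)}{f_d(s)}\ge\frac12e^{\lambda^2/8-5/4}\ge\frac17e^{\lambda^2/8}.\tag{11}$$

Define $U_t=e^{\kappa\omega_t}$ until an exceptional example has been processed, and $U_t=0$ afterwards. The bound $-\hat\beta/3$ in (9) also holds for the relative change of $U_t$ on an exceptional outlier.

Condition on the past, the label and the method's randomness. Then $\hat\beta$ is a function of the signed score, so the inlier and the outlier in (11) share its value. At a score corresponding to $|s|>s_0$, neither type increases $U_t$. At any other score, their combined contribution to the expected relative change is at most

$$m_0f_d(s)\,\hat\beta\,e^{\lambda^2/8}\Big(C_1\phi^2-\frac{\zeta}{21}\Big).$$

This is non-positive when $K_0=21C_1$. So $U_t$ has non-positive drift whenever $\phi/2\le\omega_t\le\phi$.

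*Conclusion.* Let $\tau$ be the first time at which $\omega_t>\phi$. Combining the two ranges of $\omega$,

$$\mathbb EU_{(t+1)\wedge\tau}\le\mathbb EU_{t\wedge\tau}+e^{3\Lambda/4}.$$

Since $U_1=1$, we get $\mathbb EU_{n\wedge\tau}\le ne^{3\Lambda/4}$. If $\tau\le n$ and no example is exceptional, then $U_\tau>e^\Lambda$. Markov's inequality and a union bound give

$$\mathbb P(\tau\le n)\le ne^{-\Lambda/4}+2ne^{-\Lambda/512},$$

which is at most $1/n$ for large $C_0$. ∎
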